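# Dimension-free simultaneous inference for the mean of repeated functional data with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence bands for the mean of repeatedly observed curves, calibrated by splitting the subjects into two halves in all possible ways. Subjects are independent, their errors are symmetric, and they are grouped into $n$ blocks with $n$ a multiple of four. The within-subject dependence, the numbers of visits, the tails and the number of grid points are arbitrary. Apart from ties, we prove that the noncoverage probability at level $\alpha\le 1/4$ is $\alpha[1+O\{\log(1/\alpha)\log(n/\alpha)/n\}]$, with a universal constant, whenever this error term is small. For fixed $\alpha$ the order $(\log n)/n$ cannot be improved. Balanced signs are the only multiplier weights that avoid degenerate coverage at all levels under symmetry alone. The coverage bounds extend to two samples with unequal covariances. Without symmetry, the band remains asymptotically correct for identically distributed blocks that satisfy a functional central limit theorem.

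*AMS subject classifications:* primary 62G15; secondary 62G09, 62R10.

*Keywords:* Confidence band; Functional data; Half-sampling; Hypercontractivity; Repeated measures.

## 1. Introduction

In longitudinal imaging studies, each subject contributes a curve at each of several visits. Curves from one subject are dependent, and the number of visits varies. Cao and Wang [3] constructed simultaneous confidence bands (SCBs) for the mean of such data without modeling the dependence. They estimate the covariance function and simulate a Gaussian process to obtain the critical value. Their guarantee is asymptotic and needs smooth trajectories and moment conditions.

This leaves a basic question. Can a band be calibrated with an error that depends on the number of subjects alone? Bootstrap theory for maxima does not provide such a band. Its bounds grow with the logarithm of the number of grid points [4], or they require structure such as decaying variances [10]. With no assumption on the errors, the task is impossible even for a scalar mean [2]. We assume that each subject's errors are jointly symmetric, as they are for Gaussian data with any covariance.

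Under symmetry, sign changes give an exact test of a hypothesized mean. The reference distribution depends on that mean, however, so the test does not directly give a band. Arlot et al. [1] flip the signs of residuals and add a remainder term. Zinovev [17] obtained a threshold valid for every seminorm, and showed that the uncorrected residual quantile can fail even for normal samples. These corrections enlarge the threshold in order to bound the coverage from below.

Another approach uses only *balanced* sign vectors, which cancel the unknown mean. This is half-sampling, which goes back to McCarthy [11] and is related to Hartigan's subsample method [5]. Small orthogonal families of balanced vectors give exact inference [9,15]. They supply at most $n-1$ replicates and reach only levels that are multiples of $1/n$, and the answer depends on the family chosen. The set of all balanced vectors has none of these drawbacks, but it is not a group. The analogous balanced permutation tests can be badly liberal [16], and general averaging arguments lose a factor of two in the level [15]. Half-sampling is asymptotically valid over Donsker classes [14].

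We prove that, under symmetry and for $n$ divisible by four, full half-sampling is accurate in every dimension.

1. Its noncoverage probability, apart from ties, is within $O\{(\log n)/n\}$ of a fixed nominal level. The bound is two-sided and has a relative form for small levels (Theorems 1 and 2).
2. This order is attained, and the divisibility condition is needed (Theorem 3).
3. Every multiplier scheme whose centered weights are not balanced signs has a level and a symmetric model at which its coverage is zero or one (Theorem 4).

We are not aware of an earlier two-sided bound of this order that is free of the dimension and of all moment and covariance conditions.

The proof shows that the sign vectors orthogonal to a random sign vector sample any fixed subset of the cube almost perfectly. This is a discrete counterpart of the theorem of Klartag and Regev [8] on random equators of the sphere. We borrow their strategy of combining eigenvalue estimates with hypercontractivity. Related averaging operators on the cube were studied by Polyanskiy [13].

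Section 2 gives the model and the estimators. Section 3 contains the main results, and Section 4 treats the variance function and the quantile. Section 5 concludes. The assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Modeling repeated functional measurements

Subject $k$ is observed at $m_k\ge1$ visits on a grid $s_1,\dots,s_N$:
$$
Y_{kjl}=\mu(s_l)+e_{kjl},\qquad j\le m_k,\quad l\le N .
$$
The error $e_{kjl}$ includes the subject effect, the visit effect and the measurement error. The visit pattern is treated as fixed.

Let $\mathcal S$ be a fixed linear map from grid values to continuous functions on a compact metric space $\mathcal X$. It may be the identity on the grid, linear interpolation, or the least squares spline fit of [3]. Let $W_k$ be the result of applying $\mathcal S$ to the average of the curves of subject $k$, and put $\theta=\mathcal S\mu$.

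Our bands cover $\theta$. This equals $\mu$ on the grid when no smoothing is used, and it equals $\mu$ everywhere when $\mathcal S$ reproduces $\mu$. Otherwise, adding a bound on $\|\theta-\mu\|_\infty$ to the half-width gives a band for $\mu$.

Assumption (A1) says that the error arrays of different subjects are independent and that each has the same law as its negative. The laws may differ between subjects, as they generally do when the $m_k$ differ. No moments are required; $\theta$ is then the center of symmetry.

### 2.2. Half-sample estimators

Partition the subjects, without looking at the data, into blocks $B_1,\dots,B_n$. Blocks may be single subjects. Merging at most three pairs makes $n$ a multiple of four. Define
$$
U_i=\frac1{|B_i|}\sum_{k\in B_i}W_k,\qquad z_i=U_i-\theta,\qquad \hat\theta=\frac1n\sum_{i=1}^nU_i .
$$
With single-subject blocks and spline smoothing, $\hat\theta$ is the estimator of [3].

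Let $\hat\sigma$ be a positive continuous scale function. Assumption (A2) says that it does not change when all errors in a block change sign. Any nonrandom function qualifies, and Section 4.1 gives a variance estimator that does.

Write $\mathcal B_n=\{\delta\in\{-1,1\}^n:\sum_i\delta_i=0\}$, and set
$$
M=\sup_{s\in\mathcal X}\frac{\sqrt n\,|\hat\theta(s)-\theta(s)|}{\hat\sigma(s)},\qquad
M_\delta=\sup_{s\in\mathcal X}\frac{|n^{-1/2}\sum_i\delta_iU_i(s)|}{\hat\sigma(s)} .
$$
Let $\hat F(t)$ be the fraction of $\delta\in\mathcal B_n$ with $M_\delta\le t$, and let $\hat Q=\inf\{t:\hat F(t)\ge1-\alpha\}$. All quantiles below are defined in this way. The half-sample band is
$$
\hat\theta(s)\pm n^{-1/2}\hat Q\,\hat\sigma(s),\qquad s\in\mathcal X. \tag{1}
$$
It fails to cover $\theta$ exactly when $M>\hat Q$.

## 3. Simultaneous confidence bands

### 3.1. Finite-sample properties

As a benchmark, let $Q^\circ_{1-\beta}$ be the $(1-\beta)$-quantile of
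$$
\sup_s\Big|n^{-1/2}\sum_i x_iz_i(s)\Big|\Big/\hat\sigma(s)
$$
when $x$ is uniform on the sign vectors with product one. This is the critical value of an exact sign-change test. It is infeasible because it uses $\theta$. Put
$$
r_n=1.2\,(n-1)^{-2/3}+2^{1-n},\qquad
\eta=\frac{60\,\lceil\log(8/\alpha)\rceil\,\log(n/\alpha)}{n}.
$$

**Theorem 1.** *Suppose that (A1) and (A2) hold and that $n$ is a multiple of four.*

*(i) For every $\alpha\in(0,1)$,*
$$
\Pr(M>\hat Q)\le\alpha+r_n,\qquad \Pr(M\ge\hat Q)\ge\alpha-r_n .
$$

*(ii) If $\alpha\le1/4$ and $\eta\le1/4$, then*
$$
\Pr(M>\hat Q)\le(1+4\eta)\alpha,\qquad \Pr(M\ge\hat Q)\ge(1-3\eta)\alpha .
$$
*Moreover, with probability at least $1-2\eta\alpha$,*
$$
Q^\circ_{1-(1+3\eta)\alpha}\le\hat Q\le Q^\circ_{1-(1-2\eta)\alpha}. \tag{2}
$$

The bounds do not involve $N$, $\mathcal X$, the smoother, the $m_k$ or the error laws. Inequality (2) is an oracle property: with high probability the band is as wide as if the true errors had been available for calibration, up to a relative change of order $\eta$ in the level.

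**Corollary 1.** *Suppose that (A1) and (A2) hold, $n\to\infty$ through multiples of four, and $\Pr(M=\hat Q)=0$. If $\alpha=\alpha_n\le1/4$ and $\log(1/\alpha_n)=o(\sqrt n)$, then the noncoverage probability of (1), divided by $\alpha_n$, tends to one uniformly over all such models.*

The proof of Theorem 1 never uses the form of the supremum. The theorem therefore holds for any real measurable functional of the standardized error curve. Examples are one-sided suprema, integral norms and the length of the longest excursion.

### 3.2. SCBs for the difference of two mean functions

Consider two independent samples with $n_1$ and $n_2$ blocks. In the definitions of $M$ and $M_\delta$, replace the expressions inside the suprema by
$$
\frac{\sqrt{n_1}\,|\hat\theta^{(1)}-\hat\theta^{(2)}-\theta^{(1)}+\theta^{(2)}|}{\hat\sigma}
\quad\text{and}\quad
\frac{\sqrt{n_1}\,\big|n_1^{-1}\sum_i\delta^{(1)}_iU_i^{(1)}-n_2^{-1}\sum_i\delta_i^{(2)}U_i^{(2)}\big|}{\hat\sigma},
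$$
where $\delta$ ranges over $\mathcal B_{n_1}\times\mathcal B_{n_2}$. Define $Q^\circ$ using sign vectors with product one in each sample.

**Theorem 2.** *If (A1) and (A2) hold for both samples and $n_1,n_2$ are multiples of four, then all conclusions of Theorem 1 hold with $n=\min(n_1,n_2)$.*

No relation between the two covariance structures is needed. A contrast between two visits, as used to test for a time effect, is instead a one-sample problem. Its errors are symmetric whenever the two error curves are exchangeable, even if each curve is skewed.

### 3.3. Sharpness and uniqueness

In this subsection the blocks are single subjects and $\hat\sigma\equiv1$.

**Theorem 3.** *(i) For each $\alpha\in(0,1/4]$ there is $c_\alpha>0$ such that, for every large multiple $n$ of four, some model satisfying (A1) has*
$$
\Pr(M>\hat Q)\ge\alpha+c_\alpha(\log n)/n .
$$
*(ii) If $n\equiv2\pmod4$, some model satisfying (A1) has $\Pr(M>\hat Q)\ge1/2$ for every $\alpha\in(0,1)$.*

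Now let $w\in\mathbb R^n$ be any random weight vector independent of the data. Let $\hat Q^w$ be the conditional $(1-\alpha)$-quantile of $\|n^{-1/2}\sum_iw_i(U_i-\hat\theta)\|_\infty$. Say that $w$ *degenerates at level $\alpha$* if some model satisfying (A1) has $\Pr(M>\hat Q^w)=1$ or $\Pr(M\ge\hat Q^w)=0$.

**Theorem 4.** *The weights $w$ degenerate at no level $\alpha\in(0,1)$ if and only if $(w_i-\bar w)_{i\le n}\in\mathcal B_n$ almost surely. Furthermore, for each fixed $\alpha$ and all large $n$, there is a model satisfying (A1) in which Gaussian multipliers, Rademacher multipliers and Efron's bootstrap all give coverage zero.*

Gaussian multipliers amount to simulating from the sample covariance. The model with coverage zero has $2^n$ grid points, so it does not conflict with the results in [4].

## 4. Estimation of the components in SCBs

### 4.1. Estimating the variance function

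If every block has at least two subjects, take
$$
\hat\sigma^2(s)=\frac1n\sum_{i=1}^n\frac{\sum_{k\in B_i}\{W_k(s)-U_i(s)\}^2}{|B_i|(|B_i|-1)} .
$$
When positive, this satisfies (A2). When variances exist, it is unbiased for $n\operatorname{var}\hat\theta(s)$, however they differ between subjects. With blocks of equal size, the point estimator is unchanged. Theorem 1 thus applies to a fully data-driven band whose width follows the estimated standard deviation.

The ordinary sample variance $\tilde\sigma^2=n^{-1}\sum_i(U_i-\hat\theta)^2$ does not satisfy (A2), but it still gives the one-sided guarantee. Let $\tilde Q$ be the half-sample quantile computed with $\tilde\sigma$.

**Corollary 2.** *Suppose that (A1) holds, $n$ is a multiple of four, and $\tilde\sigma>0$ on $\mathcal X$ almost surely. The noncoverage probability of the band*
$$
\hat\theta(s)\pm\tilde Q\,\tilde\sigma(s)\big/(n-\tilde Q^2)^{1/2}
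$$
*is at most $\alpha+r_n$. It is at most $(1+4\eta)\alpha$ if $\alpha\le1/4$ and $\eta\le1/4$. The band is taken to be infinite if $\tilde Q^2=n$.*

### 4.2. Estimating the quantile

The benchmark in (2) is conditional on the errors. For Gaussian data, half-sampling also recovers the unconditional law $F(t)=\Pr(M\le t)$, again with no dependence on the dimension.

**Theorem 5.** *Let $n$ be even and $\hat\sigma$ nonrandom. Let the $z_i$ be independent centered Gaussian processes with covariance functions $G_i$, and suppose that $\kappa\sum_jG_j-G_i$ is nonnegative definite for every $i$. Then, for every $t$,*
$$
\mathrm E\{\hat F(t)-F(t)\}^2\le\{\kappa+(n-1)^{-2}\}\,F(t)\{1-F(t)\}.
$$

For example, take single-subject blocks with a subject effect and independent visit effects. Then $G_i=G_{\rm sub}+G_{\rm vis}/m_i$, and $\kappa=\max_im_i/n$ works for all $G_{\rm sub}$ and $G_{\rm vis}$.

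The last result drops symmetry. Assumption (A3) requires identically distributed blocks, a functional central limit theorem with Gaussian limit $\mathcal G$, and a consistent scale. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_s|\mathcal G(s)|/\operatorname{sd}\{\mathcal G(s)\}$.

**Theorem 6.** *Under (A3) alone, for fixed $\alpha\in(0,1)$ and even $n\to\infty$, we have $\hat Q\to Q_{1-\alpha}$ in probability, and the coverage of (1) tends to $1-\alpha$.*

If also $\sqrt n\|\theta-\mu\|_\infty\to0$, then (1) is asymptotically the oracle band of [3, Corollary 1].

## 5. Conclusions

For independent subjects with symmetric errors, and a number of blocks divisible by four, the accuracy of a simultaneous band need not depend on the complexity of the curves. Half-sampling has worst-case coverage error of exact order $(\log n)/n$ at fixed levels $\alpha\le1/4$, and it requires no model for the within-subject dependence.

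Two limitations remain. First, the finite-sample results need symmetry; without it we prove only Theorem 6. Second, the constants are not optimized. At $\alpha=0.05$ the condition $\eta\le1/4$ needs about 19,000 blocks, and below that our guarantee is the slower bound $r_n$. When an exact level is required in a small sample, the orthogonal families of [9,15] remain the appropriate tool.

## Appendix

### A.1. Assumptions

**(A1)** The arrays $(e_{kjl})_{j,l}$ are independent over $k$, and each has the same law as its negative.

**(A2)** The scale $\hat\sigma$ is almost surely positive and continuous on $\mathcal X$. It is a measurable function of the errors that is unchanged when all errors of any one block are multiplied by $-1$.

**(A3)** For each $n$, the curves $z_1,\dots,z_n$ are iid, with a law that may depend on $n$. Whenever $k_n/n\to1/4$, the sum $k_n^{-1/2}\sum_{i\le k_n}z_i$ converges weakly in $C(\mathcal X)$ to a fixed centered Gaussian process $\mathcal G$ with everywhere positive variance. Also, $\hat\sigma^2(s)\to\operatorname{var}\mathcal G(s)$ uniformly in probability.

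### A.2. Sampling by orthogonal sign vectors

Let $D\in\{1,2\}$ be the number of samples. Let each $n_d$ be a multiple of four, and put $n=\min_dn_d$ and $\Omega=\prod_d\{-1,1\}^{n_d}$. For $g:\Omega\to\mathbb R$, define
$$
Tg(x)=\mathrm E\,g(x\delta),
$$
where $\delta$ is uniform on $\prod_d\mathcal B_{n_d}$ and the product $x\delta$ is coordinatewise.

A *parity class* $C\subset\Omega$ is obtained by fixing the product of the signs in each sample. Balanced vectors have product one, so $x\delta\in C$ whenever $x\in C$. Let $\nu$ be the uniform law on $C$.

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $g=\sum_S\hat g(S)\chi_S$, and let $g^{=k}$ be the part of this sum with $|S|=k$. Norms without a named measure refer to the uniform law on $\Omega$. Note that
$$
\|h\|_{L^q(\nu)}\le2^{D/q}\|h\|_q. \tag{A.1}
$$
We use two standard consequences of the Bonami hypercontractive inequality [12, Chapter 9]. For $1<p\le2\le q$,
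$$
\|g^{=k}\|_q\le(q-1)^{k/2}\|g^{=k}\|_2,\qquad
\|g^{=k}\|_2\le(p-1)^{-k/2}\|g\|_p. \tag{A.2}
$$

**Lemma A.1.** *Let $n$ be a multiple of four, let $\delta$ be uniform on $\mathcal B_n$, and put $\lambda_k=\mathrm E(\delta_1\cdots\delta_k)$. Then $\lambda_k=0$ for odd $k$, $\lambda_{n-k}=\lambda_k$, and $\lambda_2=-1/(n-1)$. For $1\le r\le n/4$, the number $|\lambda_{2r}|$ is nonincreasing in $r$ and is at most $(2r/n)^r$.*

**Proof.** By exchangeability, $\binom nk\lambda_k$ is the coefficient of $t^k$ in $\prod_i(1+t\delta_i)=(1-t^2)^{n/2}$. This proves the first three claims and gives
$$
|\lambda_{2r}|=\binom{n/2}{r}\Big/\binom n{2r}=\prod_{j=1}^r\frac{2j-1}{n-2j+1}.
$$
For $r\le n/4$, each factor is at most one and each denominator exceeds $n/2$. The product of the numerators is at most $r^r$ by the arithmetic–geometric mean inequality. ∎

**Lemma A.2.** *Let $A\subset C$, $a=\nu(A)$, and let $g=1_A$ as a function on $\Omega$. Then*
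$$
\|Tg-a\|_{L^2(\nu)}^2\le a(1-a)/(n-1)^2. \tag{A.3}
$$
*If $a>0$ and $\ell$ is an integer with $\log(2^D/a)\le\ell<n/4$, then on $C$*
$$
Tg=a+\sum_{r=1}^{\ell}L_r+H,
$$
*where, for all $q\ge2$,*
$$
\|L_r\|_q\le a\,(2eq\ell/n)^r,\qquad
\|H\|_{L^2(\nu)}\le\sqrt a\,(2\ell/n)^\ell. \tag{A.4}
$$
*For $D=1$ we have $L_1=-2g^{=2}/(n-1)$.*

**Proof.** Write $S=(S_1,\dots,S_D)$. Then $T\chi_S=\lambda_S\chi_S$, where $\lambda_S$ is the product over the samples of the numbers in Lemma A.1. Put
$$
\rho(S)=\sum_d\min(|S_d|,\,n_d-|S_d|).
$$
Replacing some $S_d$ by its complement leaves $\lambda_S$ unchanged. It multiplies $\chi_S$ on $C$ by a constant sign. Since $g$ vanishes off $C$, it multiplies $\hat g(S)$ by the same sign. Hence it leaves the term $\lambda_S\hat g(S)\chi_S$ unchanged on $C$.

The $2^D$ sets with $\rho(S)=0$ therefore contribute $2^D\hat g(\emptyset)=a$ to $Tg$ on $C$. All other sets have $|\lambda_S|\le1/(n-1)$. By Parseval's identity, their squared coefficients sum to $2^{-D}(a-a^2)$. With (A.1), this proves (A.3).

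Since $2\ell<n/2$, each set with $\rho(S)\le2\ell$ arises by complementations from exactly one set of size at most $2\ell$. This gives the decomposition, with
$$
L_r=2^D\sum_{|S|=2r}\lambda_S\hat g(S)\chi_S,\qquad
H=\sum_{\rho(S)>2\ell}\lambda_S\hat g(S)\chi_S .
$$
Lemma A.1 gives $|\lambda_S|\le(2r/n)^r$ for the sets in $L_r$. Its monotonicity statement gives $|\lambda_S|\le(2\ell/n)^\ell$ for the sets in $H$. The bound on $H$ now follows from Parseval's identity and (A.1).

Let $b=2^{-D}a$ and $p=1+r/\ell$. Since $1/p\ge1-r/\ell$ and $\log(1/b)\le\ell$, we have $\|g\|_p=b^{1/p}\le be^r$. The two inequalities in (A.2) yield
$$
\|L_r\|_q\le2^Dq^r\Big(\frac{2r}n\Big)^r\|g^{=2r}\|_2
\le2^Dq^r\Big(\frac{2r}n\Big)^r\Big(\frac\ell r\Big)^rbe^r
=a\Big(\frac{2eq\ell}n\Big)^r. \qquad ∎
$$

**Lemma A.3.** *If $\alpha\le1/4$, $\eta\le1/4$, and $A\subset C$ has $a=\nu(A)\in[\alpha/2,2\alpha]$, then*
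$$
\nu\{|T1_A-a|>\eta a\}\le\eta\alpha .
$$

**Proof.** Take $\ell=\lceil\log(8/\alpha)\rceil\ge4$ and $q=\log(n/\alpha)\ge2$, so that $\eta=60q\ell/n$. Lemma A.2 applies, and $2eq\ell/n\le1/2$. Summing the geometric series gives $\|\sum_rL_r\|_q\le4eq\ell a/n$. By (A.1) and Markov's inequality,
$$
\nu\Big\{\Big|\sum_rL_r\Big|>\frac{\eta a}2\Big\}
\le4\Big(\frac{8e}{60}\Big)^q\le4e^{-q}=\frac{4\alpha}n\le\frac{\eta\alpha}2 .
$$
Next, $2\ell/n\le\eta/60$ and $60^{-\ell}\le\alpha/8$. Hence
$$
\nu\Big\{|H|>\frac{\eta a}2\Big\}
\le\frac{4(\eta/60)^{2\ell}}{\eta^2a}
\le\frac{8\eta}{\alpha}\Big(\frac\alpha8\Big)^2\le\frac{\eta\alpha}2 .
$$
Adding the two bounds proves the lemma. ∎

### A.3. Proofs of the main results

**Proof of Theorems 1 and 2.** Multiply the errors of each block by an independent uniform sign, and call the vector of these signs $x$. By (A1), this does not change the law of the data. By (A2), it does not change $\hat\sigma$. Condition on the original errors and on the parity class $C$ of $x$. Then $x$ has law $\nu$.

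Write $f(x)$ for the resulting value of $M$. In the one-sample case,
$$
f(x)=\sup_s\Big|n^{-1/2}\sum_ix_iz_i(s)\Big|\Big/\hat\sigma(s).
$$
Balanced signs cancel the mean in each sample, so $M_\delta=f(x\delta)$. Thus $\hat Q=\hat Q(x)$ is the $(1-\alpha)$-quantile of $f(x\delta)$ over $\delta$. The benchmark $Q^\circ$ is the quantile function of $f$ under $\nu$.

Call $A\subset C$ an *upper set* if $f(x)\ge f(y)$ for all $x\in A$ and $y\in C\setminus A$. Upper sets exist with every measure that is a multiple of $1/|C|$, and $1/|C|\le2^{1-n}$. For an upper set, the definition of the quantile gives
$$
T1_A(x)>\alpha\ \Longrightarrow\ \hat Q(x)\ge\min_Af,\qquad
T1_A(x)\le\alpha\ \Longrightarrow\ \hat Q(x)\le\max_{C\setminus A}f. \tag{A.5}
$$
In the first case, $f(x)>\hat Q(x)$ forces $x\in A$. In the second case, $x\in A$ forces $f(x)\ge\hat Q(x)$. Therefore
$$
\nu(f>\hat Q)\le\nu(A)+\nu(T1_A\le\alpha),\qquad
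\nu(f\ge\hat Q)\ge\nu(A)-\nu(T1_A>\alpha). \tag{A.6}
$$

For part (i), let $t=\{2(n-1)^2\}^{-1/3}$. In the first inequality of (A.6), take $\nu(A)\in[\alpha+t,\alpha+t+2^{1-n}]$. In the second, take $\nu(A)\in[\alpha-t-2^{1-n},\alpha-t]$. If such a set does not exist, the corresponding claim is trivial. By (A.3) and Chebyshev's inequality, each last term in (A.6) is at most $1/\{4t^2(n-1)^2\}=t/2$. Part (i) follows because $3t/2\le1.2(n-1)^{-2/3}$.

For part (ii), the condition $\eta\le1/4$ implies $n\ge240$ and $\alpha\ge e^{-n/240}$. Since $\eta\ge1/n$, it follows that $2^{1-n}\le\eta\alpha$. We can therefore choose upper sets $A_+$ and $A_-$ with measures
$$
a_+\in[(1+2\eta)\alpha,(1+3\eta)\alpha],\qquad a_-\in[(1-2\eta)\alpha,(1-\eta)\alpha].
$$
Both measures lie in $[\alpha/2,2\alpha]$, and $(1-\eta)a_+>\alpha\ge(1+\eta)a_-$. Lemma A.3 gives
$$
\nu(T1_{A_+}\le\alpha)\le\eta\alpha,\qquad \nu(T1_{A_-}>\alpha)\le\eta\alpha .
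$$
The coverage bounds follow from (A.6).

Outside these two exceptional sets, (A.5) gives $t_+\le\hat Q\le t_-$, where $t_+=\min_{A_+}f$ and $t_-=\max_{C\setminus A_-}f$. Since $\nu(f>t_+)\le a_+$, we have $t_+\ge Q^\circ_{1-(1+3\eta)\alpha}$. Since $\nu(f\ge t_-)>a_-$, we have $t_-\le Q^\circ_{1-(1-2\eta)\alpha}$. This proves (2). Averaging over the conditioning completes the proof. ∎

**Proof of Corollaries 1 and 2.** Corollary 1 holds because $\eta\to0$.

For Corollary 2, apply Theorem 1 with the scale given by
$$
\sigma_0^2=n^{-1}\sum_iz_i^2=\tilde\sigma^2+(\hat\theta-\theta)^2 .
$$
This scale is not observable, but it satisfies (A2). Denote the resulting statistic and quantile by $M_0$ and $\hat Q_0$. Since $\tilde\sigma\le\sigma_0$, we have $\tilde Q\ge\hat Q_0$, so $\Pr(M_0>\tilde Q)$ obeys the upper bounds of Theorem 1. By the Cauchy–Schwarz inequality, $\tilde Q^2\le n$. Finally, $M_0\le\tilde Q$ is equivalent to
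$$
(n-\tilde Q^2)(\hat\theta-\theta)^2\le\tilde Q^2\tilde\sigma^2\quad\text{on }\mathcal X. \qquad ∎
$$

**Proof of Theorem 3.** Let $\Omega=\{-1,1\}^n$, and let $c:\Omega\to[1,1+1/n]$ satisfy $c(-y)=c(y)$. Index the grid by $\Omega$, use no smoothing, and let
$$
z_i(y)=n^{-1/2}x_i\,c(y)\,y_i, \tag{A.7}
$$
where the $x_i$ are independent uniform signs. Then
$$
M=\max_y c(y)|\langle x,y\rangle|/n=c(x),
$$
because any $y\ne\pm x$ contributes at most $(1+1/n)(1-2/n)<1$. Likewise $M_\delta=c(x\delta)$.

For (ii), let $c=1+1/n$ on vectors with product one and $c=1$ elsewhere. When $n\equiv2\pmod4$, every balanced vector has product $-1$. So whenever $x$ has product one, $M>M_\delta$ for all $\delta$.

For (i), we make the following construction in each parity class $C$. Constants in $O(\cdot)$ may depend on $\alpha$. Let $\xi(x)=n^{-1/2}\sum_ix_i$, let $u=\Phi^{-1}(1-\alpha/2)>1$, and let $\gamma=u\Phi'(u)$.

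On $C$, the sum $\sum_ix_i$ lies in one residue class modulo four. The de Moivre–Laplace local limit theorem gives three facts under $\nu$:

- $\xi$ is asymptotically standard normal;
- its atoms have mass $O(n^{-1/2})$;
- $\nu(\xi^2\ge\frac12\log n)$ is at least a constant times $n^{-3/4}$.

Hence, for large $n$, we can choose $A_0=\{x\in C:|\xi|\ge u_n\}$ with $u_n\to u$ and
$$
\alpha+n^{-1/2}\le\nu(A_0)\le\alpha+O(n^{-1/2}).
$$
We can then choose disjoint subsets $A,J$ of $A_0$, both invariant under $x\mapsto-x$, such that
$$
\alpha-2^{2-n}<\nu(A)\le\alpha,\qquad
J\subset\{\xi^2\ge\tfrac12\log n\},\qquad
\nu(J)=\frac{\gamma\log n}{4n}+O(2^{-n}).
$$

The function $1_{A_0}$ is invariant under permutations of the coordinates. Its degree-two part is therefore a multiple of $\xi^2-1$:
$$
2\,1_{A_0}^{=2}=\gamma_n(\xi^2-1),\qquad
\gamma_n=\frac{\int_{A_0}(\xi^2-1)\,d\nu}{2(n-1)/n}\longrightarrow\gamma .
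$$
The convergence uses the normal limit and the bounded fourth moment of $\xi$.

Let $E$ be either $A$ or $A\cup J$. Then $\|1_{A_0}-1_E\|_2=O(n^{-1/4})$. Apply Lemma A.2 to $E$ with $\ell=\lceil\log(8/\alpha)\rceil\ge4$. Use Markov's inequality with $q=2\log n$ in (A.2) and (A.4), and Chebyshev's inequality for $H$. Outside a set of $\nu$-measure $O(n^{-2})$, this gives
$$
|(1_{A_0}-1_E)^{=2}|=O(n^{-1/4}\log n),\qquad
\Big|\sum_{r\ge2}L_r\Big|=O(n^{-2}\log^2n),\qquad |H|\le n^{-2}.
$$
Uniformly outside that set, it follows that
$$
T1_E=\nu(E)-\frac{\gamma_n(\xi^2-1)+o(1)}{n-1}. \tag{A.8}
$$
On $A$, the quantity $\xi^2-1$ is positive and bounded away from zero, so (A.8) gives $T1_A<\alpha$. On $J$, the subtracted term exceeds $\gamma\log n/(3n)>\nu(J)$, so $T1_{A\cup J}<\alpha$.

Now set $c=1+1/n$ on $A$, $c=1+1/(2n)$ on $J$, and $c=1$ elsewhere. For every nonexceptional $x\in A\cup J$, the fraction of $\delta$ with $M_\delta\ge M$ is less than $\alpha$, so $M>\hat Q$. Hence
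$$
\Pr(M>\hat Q)\ge\alpha+\frac{\gamma\log n}{4n}-O(n^{-2}). \qquad ∎
$$

**Proof of Theorem 4.** Put $v_i=w_i-\bar w$, so that $\sum_iw_i(U_i-\hat\theta)=\sum_iv_iz_i$. Consider two models, both with independent uniform signs $x_i$.

- In model (A.7) with $c\equiv1$, we have $M=1$, and the bootstrap statistic is $n^{-1}\sum_i|v_i|$.
- On the grid $\{1,\dots,n\}$ with $z_i(s)=\sqrt n\,x_i1(s=i)$, we have $M=1$, and the bootstrap statistic is $\max_i|v_i|$.

Suppose that $w$ degenerates at no level. Then every quantile of the first statistic is at least one, and every quantile of the second is at most one. Thus, almost surely,
$$
1\le n^{-1}\sum_i|v_i|\le\max_i|v_i|\le1 .
$$
So $|v_i|=1$ for all $i$. Since $\sum_iv_i=0$, we obtain $v\in\mathcal B_n$.

Conversely, suppose that $v\in\mathcal B_n$ almost surely. Randomize the signs as in the proof of Theorem 1. A maximizer of $f$ on $\Omega$ has $M\ge\hat Q^w$, and a minimizer has $M\le\hat Q^w$. Each occurs with conditional probability at least $2^{-n}$, so $w$ does not degenerate.

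For the last claim, use the first model. The statistic $n^{-1}\sum_i|v_i|$ converges in probability to $\sqrt{2/\pi}$ for Gaussian weights and to $2/e$ for multinomial weights. For Rademacher weights it equals $1-\bar w^2$, and $\Pr(\bar w=0)\to0$. In each case $\hat Q^w<1=M$ for large $n$. ∎

**Proof of Theorem 5.** Each $M_\delta$ has the law of $M$, so $\mathrm E\hat F(t)=F(t)$. Approximating $\mathcal X$ by increasing finite sets, we may assume that $\mathcal X$ is finite.

Restrict to the range of $\sum_iG_i$, and change coordinates so that this matrix is the identity. The $z_i$ then have covariance matrices $A_i$ with $\sum_iA_i=I$ and $0\preceq A_i\preceq\kappa I$. For $\delta,\delta'\in\mathcal B_n$, the vectors $\sum_i\delta_iz_i$ and $\sum_i\delta'_iz_i$ are standard Gaussian. Their cross-covariance is the symmetric contraction $R=\sum_i\delta_i\delta_i'A_i$.

The indicator of $M_\delta\le t$ is an even function $\phi$ of $\sum_i\delta_iz_i$. Let $\phi_k$ be its symmetric Hermite coefficient tensors, normalized so that $\sum_k\|\phi_k\|^2=\mathrm E\phi^2$. Mehler's formula [7, Chapter 4] gives
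$$
\operatorname{cov}\{1(M_\delta\le t),1(M_{\delta'}\le t)\}=\sum_{k=2,4,\dots}\langle\phi_k,R^{\otimes k}\phi_k\rangle .
$$
Move the first factor of $R^{\otimes k}$ to the left of the inner product, keep the second, and bound the others by $\|R\|\le1$. The Cauchy–Schwarz inequality and the symmetry of $\phi_k$ give
$$
|\langle\phi_k,R^{\otimes k}\phi_k\rangle|\le\langle\phi_k,(R^2\otimes I^{\otimes(k-1)})\phi_k\rangle .
$$
Average over independent uniform $\delta,\delta'$. With $b=(n-1)^{-2}$, Lemma A.1 gives
$$
\mathrm ER^2=(1-b)\sum_iA_i^2+bI\preceq(\kappa+b)I .
$$
The theorem follows because $\sum_{k\ge2}\|\phi_k\|^2=F(t)\{1-F(t)\}$. ∎

**Proof of Theorem 6.** We use Hoeffding's argument [6]. Let $\delta,\delta'$ be independent and uniform on $\mathcal B_n$. They divide the blocks into four cells according to the value of $(\delta_i,\delta_i')$, each of size $n/4+o_P(n)$. By (A3), the four cell sums of the $z_i$, divided by $\sqrt n$, converge jointly to independent copies of $\mathcal G/2$.

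The sums $\sum_iz_i$, $\sum_i\delta_iz_i$ and $\sum_i\delta'_iz_i$ are orthogonal combinations of the cell sums. After division by $\sqrt n$, they therefore converge to independent copies of $\mathcal G$. Hence $(M,M_\delta,M_{\delta'})$ converges to three independent variables with the distribution function $F_\infty$ of $\sup_s|\mathcal G(s)|/\operatorname{sd}\{\mathcal G(s)\}$.

As the distribution function of the supremum norm of a continuous Gaussian process with unit variances, $F_\infty$ is continuous and strictly increasing on $(0,\infty)$. Thus $\mathrm E\hat F(t)\to F_\infty(t)$ and $\mathrm E\hat F(t)^2\to F_\infty(t)^2$, so $\hat F(t)\to F_\infty(t)$ in probability. It follows that $\hat Q\to Q_{1-\alpha}$ in probability, and Slutsky's lemma gives the coverage. ∎
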